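# On the Correctness of Action Theory Contraction: Counterexamples and a Short Proof for Repaired Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Varzinczak (2010) gives a Kripke semantics and three algorithms for contracting a law from an action theory. The main result of that article states that the algorithms are complete and adequate for the semantics whenever the theory is modular. Our contribution has three parts. First, we show that both halves of this result are false as stated, and that no operator satisfies both. Second, we keep the semantics and repair two of the algorithms. Third, we give a short proof of a corrected theorem: if a modular theory entails the law to be contracted, and has the same laws as the nonempty set of models we start from, then the repaired operators return exactly the theories that axiomatize the laws of the semantic results, up to equivalence. When we start from the models that contain every state permitted by the static laws, at most one further axiom extends the agreement from laws to all modal formulas.

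## 1. Introduction

Imagine an agent in charge of a lighthouse with a main lamp and a backup lamp. She holds two beliefs about the action of testing the circuit. After a test, at least one lamp is lit. And if only the main lamp is lit before a test, then it is still lit afterwards. One day she learns that the main lamp can burn out during a test, so she wants to give up the second belief.

This is an instance of *action theory contraction*. Varzinczak (2010) defines it semantically, by minimal changes to Kripke models, and syntactically, by one algorithm for each type of law. Theorems 6.2 and 6.3 of that article, combined in its Corollary 6.1, assert that the two definitions agree on modular theories. We prefix its numbered items with a V from now on.

The lighthouse already contradicts this assertion. Algorithm V2 weakens the second belief and adds an inertia law: if the main lamp goes out, the backup stays off. Together with the first belief, this implies that the main lamp does not go out. The agent ends up believing the law she wanted to drop.

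A simpler proof of the theorem at its stated strength is therefore impossible, and we do not claim one. We give a short proof of a corrected statement, which differs from the original in four ways:

- The algorithms for effect laws and static laws are repaired.
- The contracted law must follow from the theory.
- The initial set of models must be nonempty and satisfy exactly the laws that the theory entails.
- Agreement is measured by laws. For individual models, it holds up to generated submodels and at most one extra axiom, when we start from the models containing all permitted states.

Each change answers a counterexample.

The proof rests on one observation. A model exhibits *facts* of three kinds: a state exists, a transition exists, or an action has no execution at a state. A law does nothing but forbid a set of facts. Semantic contraction introduces one fact forbidden by the contracted law, so the syntactic operator only has to make an exception for it. Completeness and adequacy then follow from a single equality between sets of facts.

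Section 2 fixes the logic and introduces facts. Sections 3 and 4 treat the semantic and the syntactic operators. Section 5 contains the counterexamples and the corrected theorems. We then discuss related work (Section 6) and conclude. The two theorems are proved in the appendices. No result of the original article is used.

## 2. Logical Preliminaries

### 2.1 Action Theories in Multimodal Logic

Fix finite sets of atoms and of actions. A *valuation* $w$ is a maximal consistent set of literals, and $\hat w$ is the conjunction of its literals. The letters $\varphi,\psi,\chi,\sigma$ denote Boolean formulas, and $val(\varphi)$ is the set of valuations satisfying $\varphi$.

A *model* $M=\langle W,R\rangle$ consists of a set $W$ of valuations, called worlds, and a set $R$ of transitions $(w,a,u)$, where $w,u\in W$ and $a$ is an action. The operators $[a]$ and $\langle a\rangle$ have their usual meaning. We write $M\models\Psi$ if $\Psi$ holds at every world of $M$, and $\mathcal T\models\Psi$ if every model of $\mathcal T$ is a model of $\Psi$.

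A *law* is a static law $\varphi$, an effect law $\varphi\to[a]\psi$, or an executability law $\varphi\to\langle a\rangle\top$. We omit the antecedent when it is $\top$. An *action theory* $\mathcal T$ is a finite set of laws. Its static laws form the set $\mathcal S$, and we put $V=val(\mathcal S)$. A model of $\mathcal T$ is *full* if its set of worlds is $V$. We write $Mod(\mathcal T)$ for the set of all models of $\mathcal T$, and $Full(\mathcal T)$ for the set of full ones.

**Definition 2.1** *$\mathcal T$ is* modular *if every Boolean formula entailed by $\mathcal T$ is a classical consequence of $\mathcal S$. It* describes *a set $\mathcal M$ of models if the laws it entails are exactly the laws true in all members of $\mathcal M$.*

A theory that has a full model is clearly modular. If $\mathcal T$ describes $\mathcal M$, then $\mathcal M\subseteq Mod(\mathcal T)$.

A model $K$ is a *generated submodel* of $M$ if every world of $K$ is a world of $M$ and has the same outgoing transitions in both. By induction on formulas, each world of $K$ then satisfies the same formulas in both models (Blackburn, de Rijke, & Venema, 2001).

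### 2.2 Facts

**Definition 2.2 (Facts)** *A* fact *is a* state *$u$, a* transition *$(w,a,u)$, or a* halt *$(w,a)$, where $w,u$ are valuations and $a$ is an action. The facts of $M=\langle W,R\rangle$ are*

$$F(M)=W\cup R\cup\{(w,a): w\in W\text{ and no }a\text{-transition leaves }w\}.$$

*For a set of models, $F(\mathcal M)=\bigcup_{M\in\mathcal M}F(M)$.*

Each law has a set of *violations*:

$$\begin{aligned}
viol(\varphi)&=\{u: u\not\models\varphi\},\\
viol(\varphi\to[a]\psi)&=\{(w,a,u): w\models\varphi,\ u\not\models\psi\},\\
viol(\varphi\to\langle a\rangle\top)&=\{(w,a): w\models\varphi\}.
\end{aligned}$$

Every fact is the sole violation of some law, namely $\neg\hat u$, $\hat w\to[a]\neg\hat u$ or $\hat w\to\langle a\rangle\top$.

A fact is *allowed* by $\mathcal T$ if it mentions only valuations in $V$ and violates no law in $\mathcal T$. Let $A(\mathcal T)$ be the set of allowed facts. For every law $\Phi$, the truth conditions give

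$$M\models\Phi\iff F(M)\cap viol(\Phi)=\emptyset,\tag{1}$$

$$M\models\mathcal T\iff F(M)\subseteq A(\mathcal T).\tag{2}$$

## 3. Semantics of Contraction

### 3.1 Model Contraction

We recall Definitions V3.1–V3.10.

An atom is *essential* to $\chi$ if it occurs in every formula equivalent to $\chi$. A consistent set $v$ of literals *forces* $\chi$ modulo $W$ if every $x\in W$ with $v\subseteq x$ satisfies $\chi$. Let $base(\chi,W)$ consist of the minimal sets that force $\chi$ modulo $W$ and use only atoms essential to $\chi$. Given $W$, we say that a literal $\ell$ *supports* $\chi$ in $u$ if $\ell\in v\subseteq u$ for some $v\in base(\chi,W)$.

Let $M=\langle W,R\rangle\in\mathcal M$ and $w,u\in W$. Then $u$ is a *relevant target* of $w$ for $\varphi\to[a]\psi$ if $w\models\varphi$, $u\not\models\psi$, and each $\ell\in u$ meets one of these conditions:

1. $\ell$ supports $\neg\psi$ in $u$.
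2. $\ell\in w$, and $[a]\neg\ell$ fails at $w$ in some member of $\mathcal M$.
3. $\ell\notin w$, and $\ell$ supports in $u$ some $\chi$ such that $[a]\chi$ holds at $w$ in every member of $\mathcal M$.

Conditions about truth at $w$ range over the members of $\mathcal M$ that contain $w$.

A *candidate* for contracting $\Phi$ from $M$ is a model that falsifies $\Phi$ and arises from $M$ as follows:

- for $\varphi\to\langle a\rangle\top$, by deleting transitions that leave $\varphi$-worlds;
- for $\varphi\to[a]\psi$, by adding transitions from worlds to their relevant targets;
- for $\varphi$, by adding worlds.

The set $contract(M,\Phi)$ consists of the candidates whose change is minimal under inclusion. This is what the lexicographic order of Section V2.4 amounts to here, since the candidates for a given law change only worlds or only transitions. The *results* of contracting $\Phi$ from $\mathcal M$ are the members of

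$$\mathcal M^-_\Phi=\{\mathcal M\cup\{M'\}: M\in\mathcal M,\ M'\in contract(M,\Phi)\}.$$

### 3.2 Contraction in Terms of Facts

For a state or transition $f$, let $M^f$ be $M$ with $f$ added. For a halt $f=(w,a)$, let $M^f$ be $M$ without the $a$-transitions leaving $w$.

**Definition 3.1 (Admissible Violations)** *Let $W$ be a set of valuations and $A$ a set of facts. The set $\Delta(\Phi,W,A)\subseteq viol(\Phi)$ is defined as follows. For a static law, it contains all violations. For an executability law, it contains the violations $(w,a)$ with $w\in W$. For $\varphi\to[a]\psi$, it contains the violations $(w,a,u)$ with $w,u\in W$ such that each $\ell\in u$ meets one of these conditions:*

- *(R1) $\ell$ supports $\neg\psi$ in $u$.*
- *(R2) $\ell\in w$, and $(w,a,x)\in A$ for some $x$ with $\ell\in x$.*
- *(R3) $\ell\notin w$, and $(w,a,x)\notin A$ for some $x\in W$ with $\ell\notin x$.*

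**Lemma 3.1** *If $M=\langle W,R\rangle\in\mathcal M$ and $M\models\Phi$, then*

$$contract(M,\Phi)=\{M^f: f\in\Delta(\Phi,W,F(\mathcal M))\}.$$

**Proof:** We first check that, for $A=F(\mathcal M)$, conditions 1–3 are equivalent to (R1)–(R3). Only the third needs an argument. Put $N=\{x:(w,a,x)\in F(\mathcal M)\}$. Then $[a]\chi$ holds at $w$ throughout $\mathcal M$ if and only if $N\subseteq val(\chi)$.

Suppose that $\ell\in v\in base(\chi,W)$ and $N\subseteq val(\chi)$. By minimality of $v$, some $x\in W$ includes $v\setminus\{\ell\}$ and falsifies $\chi$. Then $\ell\notin x$ and $x\notin N$, as (R3) requires. Conversely, given $x\in W\setminus N$ with $\ell\notin x$, take $\chi=\neg\hat x$. Then $N\subseteq val(\chi)$ and every atom is essential to $\chi$. The set $\{\ell\}$ forces $\chi$ modulo $W$ and $\emptyset$ does not, so $\ell$ supports $\chi$ in $u$.

Hence each listed $M^f$ is a candidate. By (1), any candidate exhibits a violation $f$ of $\Phi$ that $M$ lacks. This $f$ is admissible, and the candidate's change includes the change from $M$ to $M^f$. Finally, the changes for distinct admissible $f$ are nonempty and disjoint. So the minimal candidates are exactly the listed ones. □

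## 4. Syntactic Operators for Contraction of Laws

Let $\mathcal T\models\Phi$. For a violation $f$ of $\Phi$, we define a theory $\mathcal T^f$ that makes an exception for $f$, and we compare it with the output of the published algorithm.

### 4.1 Contracting Executability Laws

Let $\Phi$ be $\varphi\to\langle a\rangle\top$ and $f=(w,a)$. To form $\mathcal T^f$, replace each law $\varphi_i\to\langle a\rangle\top$ by

$$(\varphi_i\wedge\neg\hat w)\to\langle a\rangle\top .$$

This is the construction of Algorithm V1. Its loops extend the prime implicants of $\mathcal S\wedge\varphi$ to valuations, so they range over $V\cap val(\varphi)$. If that set is nonempty, its outputs are the theories $\mathcal T^{(w,a)}$ with $w\in V\cap val(\varphi)$.

### 4.2 Contracting Effect Laws

Let $\Phi$ be $\varphi\to[a]\psi$ and $f=(w,a,u)$. To form $\mathcal T^f$, replace each effect law $\varphi_i\to[a]\psi_i$ for $a$ by the two laws

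$$(\varphi_i\wedge\neg\hat w)\to[a]\psi_i,\qquad(\varphi_i\wedge\hat w)\to[a](\psi_i\vee\hat u).\tag{3}$$

Algorithm V2 produces one theory for each $w\in V\cap val(\varphi)$ and each prime implicant $\pi'$ of $\mathcal S\wedge\neg\psi$. Its construction differs from ours in three respects:

- It has $\pi'$ in place of $\hat u$.
- It rewrites only the laws that belong to a *support set*, that is, a minimal set of effect laws for $a$ in $\mathcal T$ that entails $\Phi$ together with $\mathcal S$.
- It adds $\hat w\to[a](\psi\vee\ell)$ for each $\ell\in w$ consistent with $\mathcal S\wedge\pi'$ such that $\ell\in\pi'$ or $\mathcal T\not\models\hat w\to[a]\neg\ell$.

### 4.3 Contracting Static Laws

Let $\Phi$ be $\varphi$ and $f=u$. To form $\mathcal T^f$, replace each $\sigma\in\mathcal S$ by $\sigma\vee\hat u$. Then, for every action $b$, replace each law $\varphi_i\to\langle b\rangle\top$ by $(\varphi_i\wedge\varphi)\to\langle b\rangle\top$, and add

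$$\neg\varphi\to[b]\bot\qquad\text{and}\qquad[b]\varphi .$$

Up to equivalence, Algorithm V3 outputs these theories without the laws $[b]\varphi$. Here we apply it to every action and read it as in its worked example: it acts when $\mathcal S\models\varphi$, and its classical contraction step adds one valuation falsifying $\varphi$, in every possible way.

### 4.4 The Algorithm

Relevance depends on the worlds of the model being changed. Our algorithm therefore takes the family $\mathcal W$ of world sets of the initial models as a parameter.

> **Algorithm 1:** Contraction of a Law
>
> **Input:** $\mathcal T$, a law $\Phi$ with $\mathcal T\models\Phi$, and a family $\mathcal W$ of subsets of $V$
>
> **Output:** $\mathcal T^-_\Phi=\{\mathcal T^f: W\in\mathcal W,\ f\in\Delta(\Phi,W,A(\mathcal T))\}$

The original proofs use two initial sets, $Mod(\mathcal T)$ in Appendix VA and $Full(\mathcal T)$ in Appendix VB. For modular $\mathcal T$, both families can be read off from $\mathcal T$. For $Full(\mathcal T)$ the family is $\{V\}$ (see Lemma 5.1). For $Mod(\mathcal T)$, by (2), it consists of the sets $W\subseteq V$ such that, for all $w\in W$ and all actions $b$, either $(w,b)$ is allowed or $(w,b,x)$ is allowed for some $x\in W$.

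The algorithm needs only propositional reasoning, and computes no support sets.

## 5. Correctness of the Operators

Given $\mathcal T$ and $\Phi$, call a model *obtainable* if it belongs to some $\mathcal M'\in\mathcal M^-_\Phi$ for some $\mathcal M\subseteq Mod(\mathcal T)$. Theorems V6.2 and V6.3 make the following claims for every modular $\mathcal T$ and every law $\Phi$.

- **(C) Completeness.** For all $\mathcal M\subseteq Mod(\mathcal T)$ and $\mathcal M'\in\mathcal M^-_\Phi$, some output theory is true in all members of $\mathcal M'$.
- **(A) Adequacy.** Every model of an output theory is obtainable.

### 5.1 Counterexamples to Completeness and Adequacy

Each example has one action $a$ and only the atoms displayed. Each theory has a full model and so is modular. When $p$ is the only atom, we write $s=\{p\}$ and $t=\{\neg p\}$. We begin with the lighthouse.

**Proposition 5.1** *Algorithm V2 violates (C), even when $\mathcal T\models\Phi$ and $\mathcal M$ is $Mod(\mathcal T)$ or $Full(\mathcal T)$.*

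**Proof:** Let $w=\{p,\neg q\}$, let $\Phi$ be $\hat w\to[a]p$, and let $\mathcal T=\{\Phi,\ [a](p\vee q)\}$. The model $M$ with all four valuations and the single transition $(w,a,w)$ is a full model of $\mathcal T$. In particular, $\mathcal T\not\models\hat w\to[a]q$.

The only support set is $\{\Phi\}$, and the only choice of $\pi'$ is $\neg p$. Omitting valid laws, the only output is

$$\{[a](p\vee q),\ \hat w\to[a](p\vee\neg q)\},$$

which entails $\Phi$.

Now let $\mathcal M$ be any set of models of $\mathcal T$ containing $M$. The transition $f=(w,a,\{\neg p,\neg q\})$ is admissible, since $\neg p$ meets (R1) and $\neg q$ meets (R2). So $\mathcal M\cup\{M^f\}$ is a result. But $M^f$ falsifies $\Phi$, and hence the output. □

Since the output entails $\Phi$, the example also refutes Corollary V6.1 and the success property in Theorem V7.1. The gap in Appendix VA is that it checks the laws that the algorithm adds, but not those that it retains.

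**Proposition 5.2** *No operator satisfies both (C) and (A), even if it may output arbitrary sets of modal formulas. Algorithm V1 violates (A).*

**Proof:** Let $\Phi$ be $p\to\langle a\rangle\top$ and $\mathcal T=\{\Phi,\ p\to[a]\neg p\}$. Contracting $\Phi$ from the model $\langle\{s,t\},\{(s,a,t)\}\rangle$ gives $\langle\{s,t\},\emptyset\rangle$. By (C), some output is true in the latter, and hence in its generated submodel $K=\langle\{s\},\emptyset\rangle$.

No model of $\mathcal T$ has world set $\{s\}$, and contracting $\Phi$ leaves worlds unchanged. So $K$ is not obtainable. The output of Algorithm V1 is equivalent to $\{p\to[a]\neg p\}$, which is true in $K$. □

Restricting attention to full models does not rescue the other two types of law.

**Proposition 5.3** *No operator that outputs action theories satisfies both (C) and the restriction of (A) to full models of the output. Algorithms V2 and V3 both violate this restriction of (A).*

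**Proof:** Let $\mathcal T=\{\langle a\rangle\top,\ [a]p\}$ and let $\Phi$ be $p\to[a]p$. Let $M$ be the full model with transitions $(s,a,s)$ and $(t,a,s)$. The transition $f=(s,a,t)$ is admissible by (R1), so (C) gives an output true in $M^f$.

Delete $(s,a,s)$ from $M^f$ to get $K$. Then $F(K)\subseteq F(M^f)$, so $K$ is a full model of that output by (2). Every obtainable model satisfies $\langle a\rangle p$, because the models of $\mathcal T$ do and contraction only adds transitions. But $K$ does not. The output of Algorithm V2 is equivalent to $\{\langle a\rangle\top,\ \neg p\to[a]p\}$, which is true in $K$.

For Algorithm V3, contract $p$ from $\{p\}$. Every obtainable model satisfies $[a]p$, because no transition enters the added world. The output is equivalent to $\{\neg p\to[a]\bot\}$, and its full model $\langle\{s,t\},\{(s,a,t)\}\rangle$ falsifies $[a]p$. □

The last two examples explain our hypotheses on $\Phi$ and on $\mathcal M$.

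**Proposition 5.4** *An operator that returns $\{\mathcal T\}$ whenever $\mathcal T\not\models\Phi$ violates (C).*

**Proof:** Let $\mathcal T=\{p\to\langle a\rangle\top\}$ and let $\Phi$ be $\langle a\rangle\top$. The model $M$ of the previous proof satisfies both. Its contraction $M^{(s,a)}$ falsifies $\mathcal T$. □

**Proposition 5.5** *Suppose that an operator satisfies (C) and outputs only theories entailed by $\mathcal T$. Then, for some modular $\mathcal T$ and some effect law that it entails, there is an output that fails to entail a law true in all obtainable models.*

**Proof:** Let $\mathcal T=\{q\to p,\ [a]p\}$ and let $\Phi$ be $q\to[a]p$. The only violation of $\Phi$ over $V$ is $(w,a,u)$, where $w=\{p,q\}$ and $u=\{\neg p,\neg q\}$.

Let $w,u\in W\subseteq V$. The literal $\neg p$ meets (R1). The literal $\neg q$ meets neither (R1) nor (R2). It meets (R3) exactly when $(w,a,w)\notin F(\mathcal M)$, since $w$ is the only $q$-world in $V$.

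So $\mathcal M^-_\Phi$ is empty whenever a member of $\mathcal M$ has this loop, and all obtainable models satisfy $q\to[a]\neg q$. For $\mathcal M=\{\langle V,\emptyset\rangle\}$ a result exists, so by (C) there is an output. The model $\langle V,\{(w,a,w)\}\rangle$ satisfies $\mathcal T$, and hence that output, but falsifies $q\to[a]\neg q$. □

### 5.2 Modular Action Theories

For $w\in V$ and an action $b$, an *option* for $w$ and $b$ is an allowed fact of the form $(w,b)$ or $(w,b,x)$.

**Lemma 5.1** *If $\mathcal T$ is modular, then there is an option for every $w\in V$ and every action. Moreover, $Full(\mathcal T)$ is nonempty and $F(Full(\mathcal T))=A(\mathcal T)$.*

**Proof:** If $w$ and $b$ had no option, then by (2) no model of $\mathcal T$ would contain $w$. Thus $\mathcal T\models\neg\hat w$, contrary to modularity.

Choose one option for each $w\in V$ and each $b$, and take the model on $V$ whose transitions are the chosen ones. Its facts are allowed, so it is a full model of $\mathcal T$. It contains every allowed state, and any given allowed halt or transition can be among the choices. This proves $A(\mathcal T)\subseteq F(Full(\mathcal T))$. The converse is (2). □

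**Lemma 5.2** *$F(\mathcal M)=A(\mathcal T)$ if and only if $\mathcal T$ is modular and describes $\mathcal M$.*

**Proof:** ($\Rightarrow$): By (2), $\mathcal M\subseteq Mod(\mathcal T)$ and $F(Mod(\mathcal T))=F(\mathcal M)$. By (1), the two sets satisfy the same laws. Every valuation in $V$ is a world of a model of $\mathcal T$, so $\mathcal T$ is modular.

($\Leftarrow$): By (2), $F(\mathcal M)\subseteq A(\mathcal T)$. Let $f\in A(\mathcal T)$, and take a law whose sole violation is $f$. By Lemma 5.1, $\mathcal T$ does not entail this law. So it fails in a member of $\mathcal M$, which means that $f\in F(\mathcal M)$. □

In particular, a modular $\mathcal T$ describes both $Mod(\mathcal T)$ and $Full(\mathcal T)$.

### 5.3 Correctness Under Modularity

The first theorem gives completeness and adequacy together, at the level of laws.

**Theorem 5.1** *Let $\mathcal T$ be modular, let $\Phi$ be a law with $\mathcal T\models\Phi$, and let $\mathcal M$ be a nonempty set of models described by $\mathcal T$. Run Algorithm 1 with the world sets of the members of $\mathcal M$. Then:*

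1. *Every $\mathcal M'\in\mathcal M^-_\Phi$ is described by some $\mathcal T'\in\mathcal T^-_\Phi$. In particular, $\mathcal T'$ is true in all members of $\mathcal M'$.*
2. *Every $\mathcal T'\in\mathcal T^-_\Phi$ is modular and describes some $\mathcal M'\in\mathcal M^-_\Phi$.*

**Proof:** See Appendix A. □

For individual models, Propositions 5.2 and 5.3 exhibit two obstacles. Formulas cannot exclude generated submodels, and laws cannot say that an old transition survives beside a new one. The next theorem shows that, starting from $Full(\mathcal T)$, there are no others.

Let $\mathcal T^f_+=\mathcal T^f\cup\{\hat w\to\langle a\rangle\psi\}$ if $\Phi$ is $\varphi\to[a]\psi$, $f=(w,a,u)$ and $(w,a)\notin A(\mathcal T)$. In all other cases, let $\mathcal T^f_+=\mathcal T^f$. The extra axiom is in general not a law.

**Theorem 5.2** *Let $\mathcal T$ be modular, let $\Phi$ be a law with $\mathcal T\models\Phi$, and let $\mathcal M=Full(\mathcal T)$. For $f\in\Delta(\Phi,V,A(\mathcal T))$, put $\mathcal M^f=\mathcal M\cup\{M^f:M\in\mathcal M\}$. Then:*

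1. *Every member of $\mathcal M^f$ belongs to some $\mathcal M'\in\mathcal M^-_\Phi$.*
2. *The members of $\mathcal M^f$ are exactly the models of $\mathcal T^f_+$ whose worlds include $V$.*
3. *Every model of $\mathcal T^f_+$ is a generated submodel of a member of $\mathcal M^f$.*

**Proof:** See Appendix B. □

This yields a replacement for Corollary V6.1.

**Corollary 5.1** *Under the hypotheses of Theorem 5.2, a modal formula follows from $\mathcal T^f_+$ if and only if it is true in all members of $\mathcal M^f$.*

**Proof:** Left to right is part 2. Right to left follows from part 3, since truth passes to generated submodels. □

Part of the original claim survives for the published algorithms.

**Corollary 5.2** *For modular $\mathcal T$ and $\mathcal T\models\Phi$, Algorithms V1 and V3 satisfy (C). If $\Phi$ is $\varphi\to\langle a\rangle\top$ and $\mathcal S\wedge\varphi$ is satisfiable, then Algorithm V1 also satisfies (A) for full models.*

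**Proof:** Let $\mathcal M\subseteq Mod(\mathcal T)$. By Lemma 3.1, a result has the form $\mathcal M\cup\{M^f\}$. By Lemma A.1 and (2), its members satisfy $\mathcal T^f$. By Sections 4.1 and 4.3, $\mathcal T^f$ entails an output of the published algorithm. The second claim follows from parts 1 and 2 of Theorem 5.2. □

## 6. Related Work

Herzig, Perrussel, and Varzinczak (2006) studied contraction of action theories in dynamic logic under a modularity assumption. The minimal change semantics was introduced by Varzinczak (2008) and developed in the article examined here (Varzinczak, 2010). We are not aware of a later proof or correction of its correctness theorem.

Several of our ingredients come from that line of work. The rewritings of Section 4 adapt Algorithms V1–V3, including the idea of splitting a law at one valuation. Lemma 5.1 is a variant of Herzig and Varzinczak's (2007) characterization of modularity by a model on all of $val(\mathcal S)$, which reappears as Theorem V6.1. The completion step in Appendix B follows the idea of Lemma VB.2. The difference lies in the comparison of syntax and semantics. The original argument treats the two directions separately and checks each added law against the changed model. We compute one set of facts on each side.

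Contracting by the addition of a single countermodel is the semantic form of maxichoice contraction (see Alchourrón, Gärdenfors, & Makinson, 1985). Our operators apply that idea to facts.

It is familiar from description logics that the result of a model-based change may be inexpressible in the given language (Zheleznyakov, Kharlamov, Nutt, & Calvanese, 2020). Guimarães, Ozaki, and Ribeiro (2023) handle this in general by *reception*, which passes to a minimal finitely representable superset of the desired models. In their terms, Theorem 5.1 with $\mathcal M=Mod(\mathcal T)$ says that $\mathcal T^f$ is the reception of $M^f$ into $\mathcal T$ in the language of laws.

## 7. Concluding Remarks

The published correctness theorem is false, and no change of algorithm restores it verbatim. For a modular theory, a law that it entails, and a nonempty set of models that it describes, the repaired operators agree with the original semantics on all laws. The reason is that both sides add the same facts.

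We have left the semantics as it was, including a defect seen in the proof of Proposition 5.5. There may be no relevant target even though both $\varphi$ and $\neg\psi$ are satisfiable in $V$. In that case, the semantics and Algorithm 1 both return nothing. Lemma A.1 does not depend on relevance, so the rewriting (3) could also serve a better notion of relevant target.

## Appendix A. Proof of Theorem 5.1

Put $new(f)=\{f\}$ for a halt or a transition $f$. For a state $u$, let $new(u)$ consist of $u$ and the halts $(u,b)$ for all actions $b$.

**Lemma A.1** *Let $\mathcal T$ be modular, $\mathcal T\models\Phi$, and $M=\langle W,R\rangle\models\mathcal T$. Let $f\in viol(\Phi)$. If $f$ is a halt or a transition, suppose that its valuations lie in $W$. Then*

$$new(f)\subseteq F(M^f)\subseteq F(M)\cup new(f)\qquad\text{and}\qquad A(\mathcal T^f)=A(\mathcal T)\cup new(f).$$

**Proof:** Deleting the $a$-transitions from $w$ creates the halt $(w,a)$ and no other fact. Adding a transition creates no other fact. Adding a new world creates that state and its halts. This proves the two inclusions.

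For the equality, first let $f$ be a halt or a transition. The rewritings of Sections 4.1 and 4.2 remove $f$ from the violations of each law and change no other violation. Indeed, in (3), the first law keeps the violations with source other than $w$, and the second keeps those with source $w$ and target other than $u$. The static laws are unchanged, and $f$ mentions only valuations in $V$. Hence $A(\mathcal T^f)=A(\mathcal T)\cup\{f\}$.

Now let $\Phi$ be $\varphi$ and let $f$ be a state $u$. By modularity, $V\subseteq val(\varphi)$, whereas $u\not\models\varphi$. The new static laws define $V\cup\{u\}$. Since $\varphi$ holds throughout $V$, a fact over $V$ is allowed by $\mathcal T^f$ exactly when it is allowed by $\mathcal T$.

It remains to consider the facts over $V\cup\{u\}$ that mention $u$. Transitions leaving $u$ violate $\neg\varphi\to[b]\bot$, and transitions entering $u$ violate $[b]\varphi$. The state $u$ is allowed. So are its halts, since every executability law now has $\varphi$ as a conjunct of its antecedent. □

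**Proof of Theorem 5.1**

By Lemma 5.2, $F(\mathcal M)=A(\mathcal T)$. Consider the pairs $(M,f)$ with $M=\langle W,R\rangle\in\mathcal M$ and $f\in\Delta(\Phi,W,A(\mathcal T))$. As $(M,f)$ ranges over these pairs, $\mathcal M\cup\{M^f\}$ ranges over $\mathcal M^-_\Phi$ by Lemma 3.1, and $\mathcal T^f$ ranges over $\mathcal T^-_\Phi$ by definition. For each pair, Lemma A.1 gives

$$F(\mathcal M\cup\{M^f\})=A(\mathcal T)\cup new(f)=A(\mathcal T^f).$$

By Lemma 5.2, $\mathcal T^f$ is modular and describes $\mathcal M\cup\{M^f\}$. □

## Appendix B. Proof of Theorem 5.2

By Lemma 5.1, $\mathcal M$ is nonempty and $F(\mathcal M)=A(\mathcal T)$. Since $\mathcal T\models\Phi$, no fact in $A(\mathcal T)$ violates $\Phi$. In particular, $f\notin A(\mathcal T)$.

**Part 1.** Every $M\in\mathcal M$ has world set $V$, so $\mathcal M\cup\{M^f\}\in\mathcal M^-_\Phi$ by Lemma 3.1.

**Part 2.** The members of $\mathcal M^f$ have all of $V$ among their worlds, and they satisfy $\mathcal T^f$ by Lemma A.1 and (2). If the extra axiom is present, then $w$ has an $a$-successor in each $M\in\mathcal M$. This successor satisfies $\psi$ and is kept in $M^f$, so the axiom holds in both models.

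Conversely, let $K$ be a model of $\mathcal T^f_+$ whose worlds include $V$. Then $F(K)\subseteq A(\mathcal T)\cup new(f)$. If $f\notin F(K)$, then no member of $new(f)$ is a fact of $K$, so $K\in\mathcal M$. Otherwise we undo $f$:

- If $f=(w,a)$, take an option for $w$ and $a$. Since $f$ is not allowed, this option is a transition. Add it.
- If $f=(w,a,u)$, delete it. The only fact this can create is the halt $(w,a)$. If that halt is not allowed, the extra axiom gives $w$ an $a$-successor satisfying $\psi$. That successor differs from $u$, so the halt is not created.
- If $f=u$, delete this world. No transition touches it, because $u\notin V$ and all transitions of $K$ lie in $A(\mathcal T)$.

In each case we obtain a model $M$ on $V$ with $F(M)\subseteq A(\mathcal T)$ and $M^f=K$. Hence $K\in\mathcal M^f$.

**Part 3.** Let $K\models\mathcal T^f_+$. Add each missing world of $V$. For each added world and each action, choose an option and add it if it is a transition. This creates only facts in $A(\mathcal T)$, so the extended model satisfies $\mathcal T^f$. The outgoing transitions of old worlds are unchanged, so $K$ is a generated submodel of it.

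The extra axiom, if present, still holds. This is clear if $w$ is an old world. If $w$ is an added world, then its option for $a$ is an allowed transition, whose target satisfies $\psi$. By part 2, the extended model belongs to $\mathcal M^f$. □
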